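# Identifiability of Drivers in Noise-Free Delayed Systems: Embeddings Are the Only Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding which variables drive a physical system, and at which lags, is a basic goal of learning from time series. Existing nonparametric guarantees rely on noise that carries the trajectory through the whole state space. A deterministic chaotic system stays on a thin attractor, where delay embeddings provide exact models with the wrong drivers. We prove that this is the only obstruction. For a generic strongly connected delay network observed on an isolated hyperbolic set, every exact model with a prescribed modulus of continuity either uses all the true drivers of a variable or uses inputs that embed the entire set. Sparsity therefore recovers the drivers when their number is below the embedding dimension, and fails when it is above. On a hyperbolic attractor with $u$ unstable directions, the $L_0$ penalty generically recovers up to $u+1$ drivers per variable against all measurable models. For every analytic system, almost any set of a variable's own lags, larger in number than the attractor dimension, fits that variable arbitrarily well.

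## 1 Introduction

Delayed feedback makes many climate, physiological and neural systems chaotic. To interpret a learned model of such a system, one needs to know that its inputs are the true drivers. Boussard et al. (2026) prove that an $L_0$ penalty identifies the drivers of a stochastic delay equation. Their argument rests on non-degenerate noise, which gives the lagged state full support. Chaos plays no part in it, although it motivates their work and several of their benchmarks have no noise.

Without noise, the data fill a set whose dimension may be far below the number of candidate inputs. By delay embedding (Takens, 1981), the past of one variable can then determine the whole state. A model in which each variable drives only itself may fit perfectly, and may be sparser than the truth. This raises two questions. Are there other spurious models? When does sparsity still select the right one?

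**Main contributions:**

- We classify the exact models of a generic network on a hyperbolic set: their inputs contain the true drivers or embed the set (Theorem 1). The threshold for sparse recovery is thus the embedding dimension (Corollary 1). The mask and the candidate lags are fixed in advance, and only drifts with that mask are perturbed.
- We show that in a generic delay network, the trajectory of any one variable determines all the others (Proposition 1).
- We prove that the $L_0$-penalized objective succeeds when the number of drivers is at most the number of nonnegative Lyapunov exponents (Theorem 2). It loses its margin once that number exceeds the attractor dimension (Theorem 3).

## 2 Related work

Bellot et al. (2022) and Boussard et al. (2026) recover the drivers of noisy systems, without and with delays. For deterministic ordinary differential equations, Shumaylov et al. (2025) show that a continuous vector field is determined by a trajectory only if the trajectory is dense. They also show that an analytic field is determined by a chaotic attractor of codimension less than one. We treat sets of arbitrary codimension and non-analytic models. The drift cannot be recovered away from the data in this setting, but its drivers can.

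Cross mapping (Sugihara et al., 2012) is designed for deterministic data. It detects ancestry between strongly connected components and cannot resolve direct links within one (Cummins et al., 2015). Our results concern these direct links.

Embedding theorems (Takens, 1981; Sauer et al., 1991), their almost-sure versions, and the corresponding limits on prediction (Barański et al., 2020, 2024) perturb the observable. Here the observables are fixed coordinates. Only the drift can be perturbed, and this moves the attractor. Joly (2012) proves generic observability results for networks of ordinary differential equations, which are the closest precedent for Proposition 1. Our use of analytic approximations to control self-intersections of solutions follows Mallet-Paret (1977). Theorem 3 belongs to the line of results on generic sampling points by Aeyels (1981), Sontag (2002) and Kukavica and Robinson (2004).

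## 3 Method

Fix $D$ variables and candidate lags $0=\tau_0<\tau_1<\dots<\tau_q=\tau$. The candidate inputs are $I=\{1,\dots,D\}\times\{0,\dots,q\}$. For a path $x$ and $S\subset I$, write
$$Z_Sx(t)=\big(x_i(t-\tau_a)\big)_{(i,a)\in S},\qquad Z=Z_I .$$
We study the model of Boussard et al. (2026) with the noise removed:
$$\dot x_j(t)=G_j(Zx(t))=f_j\big(Z_{S_j}x(t)\big),\qquad j=1,\dots,D. \tag{1}$$
The driver sets $S_j\subset I$ form the mask, and $k_j=|S_j|$. The drift need not use any positive lag, so ordinary differential equations are included. All proofs are in Appendix A.

### 3.1 Generic networks and the observed regime

**Assumption 1 (Network).** Each variable is one of its own instantaneous drivers: $(j,0)\in S_j$. The directed graph with an edge $i\to j$ whenever some $(i,a)\in S_j$ is strongly connected.

Let $\mathcal X$ be the space of drifts with this mask in either of the following senses:

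- the $C^r$ drifts, $1\le r\le\infty$, with $C^r$ convergence on compact sets;
- the real drifts holomorphic on a fixed tube $\{|\operatorname{Im}z|<\rho\}$, with uniform convergence on compact sets (the *analytic case*).

These are separable Fréchet spaces in which the polynomial drifts are dense. A property is *generic* if it holds on a countable intersection of open dense sets.

Let $\mathcal C=C([-\tau,0];\mathbb R^D)$ and $x^{\rm seg}_t=x(t+\cdot)|_{[-\tau,0]}$. An *invariant set* is a set $\Lambda$ of solutions defined on all of $\mathbb R$ that is closed under time shifts and compact for locally uniform convergence.

**Assumption 2 (Isolated hyperbolic set).**

(i) **Isolation:** There is a bounded closed $N\subset\mathcal C$, containing the segments of $\Lambda$ in its interior, such that $\Lambda$ consists of all solutions on $\mathbb R$ whose segments stay in $N$.

(ii) **Hyperbolicity:** $\Lambda$ contains no equilibrium. There is a splitting $\mathcal C=E^s(x)\oplus\mathbb R\dot x_0^{\rm seg}\oplus E^u(x)$, with projections norm-continuous in $x\in\Lambda$, that is invariant under the linearized equation. This equation contracts $E^s$ and expands the finite-dimensional bundle $E^u$ invertibly, at uniform exponential rates.

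This is the standard model of robust chaos, and covers horseshoes and Axiom A attractors. For a nearby drift $H$, let $\Lambda_H$ be the set of its solutions on $\mathbb R$ whose segments stay in $N$. We call $\Lambda$ *observable* if two solutions in $\Lambda$ that agree in one component at all times are equal.

**Proposition 1 (Observability).** Under Assumption 1, for generic $G\in\mathcal X$, every isolated hyperbolic set of (1) is observable.

### 3.2 Identifiability of the drivers

A set $S\subset I$ *fits* variable $j$ with link $g$ if
$$\dot x_j(0)=g\big(Z_Sx(0)\big)\quad\text{for all }x\in\Lambda .$$
For continuous $g$, this is the same as fitting one trajectory that is dense in $\Lambda$. The set $S$ *embeds* $\Lambda$ if $x\mapsto Z_Sx(0)$ is injective on $\Lambda$. The *embedding dimension* $m(\Lambda)$ is the smallest size of such a set, or $\infty$ if there is none.

Fix a nonzero concave modulus of continuity $\omega$. Let $\mathcal F_\omega$ be the class of links $g$ such that, on each ball, $|g(z)-g(z')|\le K\omega(|z-z'|)$ for some $K$. If $\omega(t)\sim1/\log(1/t)$ at zero, this class contains all locally Hölder functions, including the usual neural networks of every size. Any countable union of classes with the local finite covering property of Boussard et al. (2026) lies in some $\mathcal F_\omega$.

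**Theorem 1 (Embeddings are the only spurious models).** Let Assumption 1 hold.

(a) For generic $G\in\mathcal X$, the following holds for every isolated hyperbolic set $\Lambda$, every $j$ and every $S\subset I$. If $S$ fits $j$ with a link in $\mathcal F_\omega$, then
$$S\supset S_j\qquad\text{or}\qquad S\text{ embeds }\Lambda .$$
Conversely, in either case $S$ fits $j$ with a continuous link.

(b) In the analytic case, let $G_0$ have an isolated hyperbolic set. For an open dense set of $G$ near $G_0$, and all $j$ and $S\not\supset S_j$, the following are equivalent:

- $S$ fits $j$ on $\Lambda_H$ with a continuous link, for all $H$ near $G$;
- $S$ embeds $\Lambda_H$, for all $H$ near $G$.

In words, a model can compensate for one missing driver only by reconstructing the state of the whole network.

**Corollary 1 (Threshold).** Let $G$ and $\Lambda$ be as in Theorem 1(a).

(i) If $k_j<m(\Lambda)$, then $S_j$ is the unique sparsest set that fits $j$ with a link in $\mathcal F_\omega$.

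(ii) If $k_j>m(\Lambda)$, then a strictly sparser set fits $j$ with a continuous link.

(iii) If $S_j$ does not embed $\Lambda$, then, whatever its size, it is the least element under inclusion among the non-embedding sets that fit $j$ with a link in $\mathcal F_\omega$.

Whether a set embeds $\Lambda$ is a property of the data alone. It is what the false nearest neighbours test examines (Kennel et al., 1992). Part (iii) shows that discarding embeddings can restore identifiability even where sparsity fails. Theorem 1 also constrains non-hyperbolic attractors, since a spurious input set must embed every isolated horseshoe they contain.

### 3.3 $L_0$-penalized identifiability

For a probability measure $\mu$ on $\Lambda$, the penalized objective for variable $j$ is
$$J_\lambda(S,g)=\int\big|\dot x_j(0)-g(Z_Sx(0))\big|^2\,d\mu(x)+\lambda|S| .$$
Let $s_j(S)^2$ be the infimum of the integral over all Borel links $g$. If links are unrestricted, excluding exact continuous fits is not enough: we need $s_j(S)>0$.

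**Assumption 3 (Chaotic attractor).** The set $\Lambda$ satisfies Assumption 2 with $\dim E^u=u\ge1$, uniformly attracts a neighbourhood, and has dense periodic orbits. The measure $\mu$ is an SRB measure with support $\Lambda$: it is invariant, and its conditional measures on local weak unstable manifolds are equivalent to Lebesgue measure.

**Theorem 2 (Identifiability against all measurable models).** Under Assumption 1, for generic $G\in\mathcal X$ and every $(\Lambda,\mu)$ satisfying Assumption 3,
$$s_j(S)>0\quad\text{whenever } |S|\le u+1\text{ and }S\not\supset S_j .$$
Suppose $k_j\le u+1$, and put $s=\min\{s_j(S):|S|\le k_j,\ S\ne S_j\}$. For $0<\lambda<s^2/k_j$, every minimizer of $J_\lambda$ over all sets and all Borel links has $S=S_j$.

This is the penalty window of Boussard et al. (2026), with the unstable directions doing the work of the noise. The condition $k_j\le u+1$ involves neither the number of variables nor the number of candidate lags.

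### 3.4 Failure above the attractor dimension

The next result needs no genericity, hyperbolicity or connectivity. Dimensions are those of the corresponding sets of segments in $\mathcal C$. They are finite for invariant sets (Mañé, 1981).

**Theorem 3 (Models built from a variable's own past).** Let $G$ be real analytic, $\Lambda$ an invariant set, and $\mu$ a probability measure carried by a Borel subset of $\Lambda$ of Hausdorff dimension $d$. Fix $j$ and $m$. For Lebesgue-almost every $\theta\in(0,\tau)^m$:

(i) If $m>d$, then $\dot x_j(0)$ is $\mu$-almost surely a Borel function of $x_j(-\theta_1),\dots,x_j(-\theta_m)$.

(ii) If $m$ exceeds twice the upper box dimension of $\Lambda$, then $\dot x_j(0)$ is a continuous function of these inputs on all of $\Lambda$. They embed $\Lambda$ if $\Lambda$ is observable.

Suppose $\lfloor d\rfloor+1$ such lags are added to the candidates. Polynomial links on them have arbitrarily small risk. If $k_j=\lfloor d\rfloor+1$, the true drivers therefore have no positive margin. If $k_j>\lfloor d\rfloor+1$, they fail to minimize $J_\lambda$ for every $\lambda>0$. When $d<u+2$, this bound and that of Theorem 2 leave no integer between them.

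### 3.5 Finite-sample identifiability

Let $\mu$ have support $\Lambda$, and let $P$ be the law of $(Zx(0),\dot x_j(0))$ under $\mu$. Fix a large ball containing the data. Let $\mathcal H_K$ consist of the pairs $(S,g)$ with $g$ bounded by $K$ and of modulus $K\omega$ on this ball, where $K$ is large enough to include $(S_j,f_j)$.

**Corollary 2 (Recovery from one trajectory).** In the setting of Corollary 1(i), there is $s>0$ with the following property. For $0<\lambda<s^2/k_j$, and every law $Q$ on the ball that is weakly close enough to $P$, each minimizer over $\mathcal H_K$ of
$$\int|v-g(z_S)|^2\,dQ(z,v)+\lambda|S|$$
has $S=S_j$.

If $\mu$ is ergodic, $Q$ can be the empirical law of a long, finely sampled typical trajectory, with sufficiently small errors in the states and velocities.

## 4 Examples

**Sparse networks that are fully identified.** Take a planar clock with an attracting limit cycle. Let it force $u\ge4$ planar units, each having a Plykin attractor for its period map. The resulting hyperbolic attractor has $u$ unstable directions. Give each variable the variables of its own block and of the clock as drivers. Then join the blocks, clock included, in a ring by one delayed link each. Assumption 1 holds and $k_j\le5\le u+1$. By Theorem 2, a generic small $C^\infty$ perturbation with this mask has all its drivers and lags identified, however many candidate lags are offered.

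**The Lorenz system.** Its divergence is a negative constant, so its attractor has dimension below three (Douady and Oesterlé, 1980). Two of its variables have three drivers. By Theorem 3, almost any three of their own lags fit them arbitrarily well. Once such lags are candidates, no positive margin is possible without restricting the links.

## 5 Discussion

Sparse regression and cross mapping use complementary parts of the same data. Input sets that embed the attractor fit every variable and say nothing about direct links. Input sets that do not embed it fit a variable only when they contain its drivers.

The positive results assume uniform hyperbolicity, hold for generic rather than all drifts, and give no explicit margins or sample sizes. We do not know whether Theorem 1(a) holds for all continuous links at once. Part (b) settles that class for fits that persist under perturbation. For unrestricted measurable links, the range $u+1<k_j\le d$ remains open. Finally, a link obtained from an embedding may be irregular, so strong smoothness constraints could exclude it.

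## Appendix A. Proofs

Lemma 1 describes how solutions move with the drift, and Lemma 2 deduces generic observability. Observability lets perturbations with the given mask imitate any forcing along two orbits (Lemma 3). After removing finitely many resonances (Lemma 4), we use this to change $\dot x_j$ at one of two states while keeping their $S$-coordinates exactly equal (Lemma 5). Theorems 1 and 2 follow from Lemma 5. The proof of Theorem 3 is independent.

### A.1 Notation

Write $\sigma_tx=x(t+\cdot)$, and let $\|\cdot\|_J$ be the supremum norm on $J=[-\tau,1]$. The linearized operator along a solution $x$ of $G$ is
$$L_xy(t)=\dot y(t)-DG(Zx(t))\,Zy(t).$$
A *polynomial direction* is a polynomial drift with the given mask. For such directions $b_1,\dots,b_K$ and $\alpha\in\mathbb R^K$, write $\alpha\cdot b=\sum_k\alpha_kb_k$.

We use two classical facts. Bounded solutions on $\mathbb R$ of (1) with real-analytic drift are real analytic (Nussbaum, 1973). An injective Borel map between standard Borel spaces has Borel image and Borel inverse (Lusin–Souslin).

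We work in a small neighbourhood $\mathcal U$ of a drift $G_0$ with an isolated hyperbolic set $\Lambda$, keeping $N$ fixed. This suffices for the generic statements. Indeed, $N$ can be chosen from a countable family of finite unions of balls. For each $N$, separability lets us cover the admissible $G_0$ by countably many $\mathcal U$. The union of the local meagre exceptional sets is meagre.

### A.2 Continuation of solutions

The following lemma is the usual shadowing construction (Katok and Hasselblatt, 1995; Lani-Wayda, 1995). We need it with integral bounds on the perturbation.

**Lemma 1 (Continuation).** For small $\mathcal U$ there are $\delta,\kappa,C>0$ such that the following hold for $G,H\in\mathcal U$ and $x\in\Lambda_G$. Put $\|h\|_*=\int e^{-\kappa|t|}|h(t)|\,dt$.

(i) If $G_n\to G$ and $x^n\in\Lambda_{G_n}$, then a subsequence of $x^n$ converges to an element of $\Lambda_G$.

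(ii) There is $x^H\in\Lambda_H$ with $x^G=x$ and $x^H\to x$ as $H\to G$. Any $w\in\Lambda_H$ with $\sup|w-x|\le\delta$ is a time shift of $x^H$, by at most $C\sup|w-x|$.

(iii) The map $\alpha\mapsto x^{G+\alpha\cdot b}$ is $C^1$ near $0$, on each compact time interval. Its derivative at $0$ in direction $b$ is $\Gamma_x\big(b(Zx)\big)$. Here $\Gamma_x$ is linear on bounded continuous functions, and
$$\sup_{|t|\le R}|\Gamma_xh(t)|\le C_R\|h\|_* .$$
If $y$ is $C^1$, and both $L_xy$ and $\operatorname{dist}(y^{\rm seg}_t,\mathbb R\dot x_t^{\rm seg})$ are bounded, then $\Gamma_xL_xy-y\in\mathbb R\dot x$.

(iv) If $w\in\Lambda_H$ and $|w-x|\le\delta$ on $[-n,n]$, with $n\ge C$, then there is $s$ with $|s|\le C\|w-x\|_J$ and
$$\|\sigma_sw-x\|_J\le C\big(e^{-\kappa n}+\|(H-G)(Zw)\|_*\big).$$

*Proof.* Solutions with segments in $N$ are uniformly bounded and uniformly Lipschitz, which gives (i). For the same reason, every element of $\Lambda_G$ is close to an element of $\Lambda$ when $\mathcal U$ is small.

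*Step 1: Sections.* Fix $\ell>2\tau+2$ so that over time $\ell$ the linearized equation on $\Lambda$ contracts $E^s$ and expands $E^u$ by a factor of at least $8$. For $k\in\mathbb Z$ choose $p^k\in\Lambda$ close to $\sigma_{k\ell}x$, and put
$$\Sigma_k=x^{\rm seg}_{k\ell}+E^s(p^k)\oplus E^u(p^k).$$
These hyperplanes are uniformly transverse to the flow direction. Take $x^{\rm seg}_{k\ell}$ as the origin of $\Sigma_k$.

For times larger than $\tau$, the solution map is jointly $C^1$ in time, initial segment and parameters (Hale and Verduyn Lunel, 1993). Each $H\in\mathcal U$ thus has Poincaré maps $P^H_k$ from a ball of fixed radius in $\Sigma_k$ to $\Sigma_{k+1}$, and $P_k^G(0)=0$. By continuity of the splitting, $P^H_k=A_k+R^H_k$, where $A_k$ is linear and block diagonal, contracting and expanding by a factor of at least $4$. The Lipschitz constant $\epsilon$ of $R_k^H$ and the value $R_k^H(0)$ are uniformly as small as we wish, once the radius and then $\mathcal U$ are small.

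The recursion $v_{k+1}=A_kv_k+r_k$ has a Green kernel of size $O(4^{-|k-i|})$. Applying it in the norm $\sum_k2^{-|k|}|v_k|$ and absorbing the $\epsilon$ term gives, for bounded sequences,
$$|v_{k+1}-A_kv_k|\le\epsilon|v_k|+\rho_k\ \ \forall k\quad\Longrightarrow\quad\sum_k2^{-|k|}|v_k|\le C\sum_k2^{-|k|}\rho_k. \tag{2}$$
Set $\kappa=(\log2)/\ell$.

*Step 2: Existence and derivative.* By the contraction principle in $\ell^\infty$, the recursion $v_{k+1}=P^H_k(v_k)$ has exactly one solution in the balls. It is continuous in $H$ and $C^1$ in $\alpha$. It defines $x^H$, normalized to cross $\Sigma_0$ at time $0$. A solution uniformly close to $x$ crosses every $\Sigma_k$ inside the ball, so uniqueness gives (ii).

Project solutions of $L_xy=h$ to the sections along the flow direction. This gives $v_{k+1}=DP_k^G(0)v_k+r_k$, with $|r_k|\le C\int_{k\ell}^{(k+1)\ell}|h|$. Let $\Gamma_xh$ be the solution whose projected sequence is the unique bounded one and whose segment at time $0$ is parallel to $\Sigma_0$. The derivative of $x^H$ has these properties, and (2) gives the bound in (iii). A homogeneous solution with bounded projected sequence has $v_k=0$ for all $k$, so it is a multiple of $\dot x$. This proves the last claim of (iii).

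*Step 3: Finite windows.* In (iv), $w$ crosses $\Sigma_k$ at a point $v_k$ and a time $t_k=k\ell+O(\delta)$, for $|k|\le n/\ell-O(1)$. By Grönwall's inequality,
$$|v_{k+1}-P^G_k(v_k)|\le C\int_{t_k}^{t_{k+1}+1}|(H-G)(Zw)|\,dt .$$
Extend $v_k$ by zero. This adds two bounded errors at the ends of the window. Then (2) bounds $|v_0|$ as required. Take $s=t_0$ and apply Grönwall's inequality on $[0,1]$. ∎

### A.3 Observability

Proposition 1 follows from the next lemma.

**Lemma 2.** The set of $G\in\mathcal U$ for which $\Lambda_G$ is observable is open and dense.

*Proof. Step 1: Openness.* Suppose $x\ne x'$ in $\Lambda_G$ share a component. If $\sup|x-x'|\le\delta$, then $x'=\sigma_sx$ with $0<|s|\le C\delta$, by Lemma 1(ii). All the solutions $\sigma_{ks}x$, $k\in\mathbb Z$, then share that component. Elements of $\Lambda_G$ are uniformly Lipschitz, and their oscillation is bounded below because $\Lambda$ has no equilibrium. After decreasing $\delta$, some $\sigma_{ks}x$ is therefore more than $\delta$ from $x$ at some time.

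Thus every non-observable $\Lambda_G$ contains a pair that shares a component and has $|x(0)-x'(0)|\ge\delta$. By Lemma 1(i), this is a closed condition on $G$.

*Step 2: Reduction to one equation.* A non-observable $\Lambda_G$ contains $x,x'$ such that, for some $l$,
$$x_l\equiv x'_l,\qquad Z_{S_l}x(0)\ne Z_{S_l}x'(0),\qquad Z_{S_l}\dot x(0)\ne0. \tag{3}$$
Suppose first that some $x\in\Lambda_G$ has a constant component. Strong connectivity gives a constant component $x_l$ with a nonconstant driver. Shift time so that this driver has nonzero velocity, and take for $x'$ a small shift of $x$.

Otherwise take $x\ne x'$ sharing a component. Strong connectivity gives a shared component $l$ with a driver that is not shared. The open set of times where $Z_{S_l}x\ne Z_{S_l}x'$ is then nonempty. If both curves had zero velocity throughout this set, it would also be closed, and $x_l$ would be constant. A time shift, and possibly an exchange of $x$ and $x'$, gives (3).

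Let $B_{l,\varepsilon}$ be the set of drifts having a pair as in (3) with both nonzero quantities of norm at least $\varepsilon$. It is closed. By Baire's theorem it suffices to show that it has empty interior.

Fix $G\in B_{l,\varepsilon}$. Its pairs form a compact set, and the pairs of nearby drifts lie near that set. By a finite covering, it is enough to prove the following for each such pair $(x,x')$:

> There are a closed neighbourhood $\mathcal N$ of $(x,x')$ and a neighbourhood $\mathcal V$ of $G$ such that the drifts $H\in\mathcal V$ having a pair in $\mathcal N\cap\Lambda_H^2$ with equal $l$-th components form a nowhere dense set.

This set is relatively closed, so we only need to show that it has empty interior.

*Step 3: Narrow perturbations.* Restricted to $[-n,n]$, all the solutions under consideration can be split into at most $e^{C_0n}$ sets of uniform diameter at most $\delta$. The constant $C_0$ depends only on $\delta$, $D$ and the uniform bounds. Fix an integer $K>2+2C_0/\kappa$.

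On a short interval $[0,t_0]\subset J$, the curve $Z_{S_l}x$ is injective and its image is disjoint from that of $Z_{S_l}x'$. Let $\nu$ be the sum of the images of $e^{-\kappa|t|}dt$ under the two full curves. Choose distinct $t_1,\dots,t_K\in[0,t_0]$ such that no $Z_{S_l}x(t_k)$ is an atom of $\nu$.

Given $\eta>0$, take narrow bumps of height one at these points and approximate them uniformly on a large ball by polynomials $b_k$ on $\mathbb R^{S_l}$. We can arrange that, for $(w,w')=(x,x')$,
$$\sum_k\big(\|b_k(Z_{S_l}w)\|_*+\|b_k(Z_{S_l}w')\|_*\big)<\eta, \tag{4}$$
$$\Big\|\big[b_k(Z_{S_l}w(t_i))-b_k(Z_{S_l}w'(t_i))\big]_{i,k}-\mathrm{Id}\Big\|_{\infty\to\infty}<\tfrac12 . \tag{5}$$
Both inequalities persist for $(w,w')$ in a small $\mathcal N$. We regard $b_k$ as a perturbation of the $l$-th equation.

*Step 4: Counting the bad parameters.* Fix $H\in\mathcal V$. Call a small $\alpha\in\mathbb R^K$ *bad* if $H+\alpha\cdot b$ has a pair $(w,w')\in\mathcal N$ with $w_l\equiv w_l'$. Let $\bar\alpha$ also be bad, with pair $(v,v')$. Subtract the identities $\dot w_l(t_i)=\dot w_l'(t_i)$ and $\dot v_l(t_i)=\dot v'_l(t_i)$, written using the equation. The drifts in $\mathcal U$ are uniformly Lipschitz, so (5) gives
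$$|\alpha-\bar\alpha|_\infty\le C\big(\|w-v\|_J+\|w'-v'\|_J\big). \tag{6}$$

Choose a component $i$ and a time $t_*\in J$ with $\dot x_i(t_*)\ne0$, and put $\phi(w)=w_i(t_*)$. Define $\phi'$ from $x'$ in the same way. Suppose $|w-v|\le\delta$ on $[-n,n]$. Lemma 1(iv) and (4) give
$$\|\sigma_sw-v\|_J\le C\big(e^{-\kappa n}+\eta|\alpha-\bar\alpha|_\infty\big).$$
For small $\mathcal N$, $\mathcal V$ and $\alpha$, the shift $s$ is small and $|\dot w_i|$ is bounded below near $t_*$. Hence $|s|$ is at most a constant times $|\phi(w)-\phi(v)|+\|\sigma_sw-v\|_J$, and
$$\|w-v\|_J\le C'\big(|\phi(w)-\phi(v)|+e^{-\kappa n}+\eta|\alpha-\bar\alpha|_\infty\big). \tag{7}$$
The same holds for $w',v'$ with $\phi'$. The constant $C'$ depends on $(x,x')$ but not on $\eta$. We choose $\eta$ so that the last term of (7) is absorbed in (6).

Assign one pair to each bad parameter. Sort the pairs by their $\delta$-classes on $[-n,n]$ and by the values of $\phi,\phi'$ to precision $e^{-\kappa n}$. There are $O(e^{2(C_0+\kappa)n})$ classes. By (6) and (7), the parameters in one class have diameter $O(e^{-\kappa n})$. The bad parameters therefore have box dimension at most $2+2C_0/\kappa<K$. Almost every small $\alpha$ is not bad, which proves the claim. ∎

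### A.4 Perturbations that respect the mask

For $x,x'\in\Lambda_G$, let $\mathbb T\subset\Lambda_G$ be the union of their orbits under time shifts. We view it as a one-dimensional manifold with one or two components, each a line or a circle.

**Lemma 3 (Arbitrary forcing).** Let $G\in\mathcal U$ be real analytic with $\Lambda_G$ observable, and let $h:\mathbb T\to\mathbb R^D$ be bounded and continuous. There are polynomial directions $b$ making
$$\|b(Zx)-h(\sigma_\cdot x)\|_*+\|b(Zx')-h(\sigma_\cdot x')\|_*$$
arbitrarily small.

*Proof.* Fix $l$ and put $\pi(p)=Z_{S_l}p(0)$ for $p\in\mathbb T$. We claim that $\pi$ is injective outside a countable set.

By observability no component of a solution is constant. By analyticity, $\dot p_l(0)=0$ for only countably many $p\in\mathbb T$. Now let $p\ne p'$ satisfy $\pi(p)=\pi(p')$ and $\dot p_l(0)\ne0$. Since $(l,0)\in S_l$, we have $p_l(0)=p'_l(0)$, and (1) gives $\dot p_l(0)=\dot p'_l(0)$. Near $(0,0)$, the solutions of $p_l(t)=p_l'(s)$ thus form an analytic graph $s=\varphi(t)$.

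Suppose $(0,0)$ is not isolated among the solutions of $Z_{S_l}p(t)=Z_{S_l}p'(s)$. Then this identity holds along the whole graph. By (1), $\dot p_l(t)=\dot p_l'(\varphi(t))$, so $\varphi'=1$. Hence $p_l=p'_l$ near $0$, and everywhere by analyticity. This contradicts observability. Such pairs $(p,p')$ are therefore isolated in $\mathbb T\times\mathbb T$, and so countable. The claim follows.

Let $\nu$ be the finite atomless measure on $\mathbb T$ obtained from $e^{-\kappa|t|}dt$ along $x$ and $x'$. By the claim, $h_l=\beta\circ\pi$ holds $\nu$-almost everywhere for a bounded Borel $\beta$. The measure $\pi_*\nu$ has compact support, so polynomials on $\mathbb R^{S_l}$ approximate $\beta$ in $L^1(\pi_*\nu)$. Do this for each $l$. ∎

Let
$$\Theta=\{k|\tau_a-\tau_{a'}|:\ a\ne a',\ 1\le k\le q+1\}.$$
Call $G\in\mathcal U$ *regular* if $\Lambda_G$ is observable and contains no $\theta$-periodic solution with $\theta\in\Theta$.

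**Lemma 4 (No resonances).** The regular drifts are open and dense in $\mathcal U$.

*Proof.* Openness follows from Lemmas 1(i) and 2. For density we may start from a polynomial $G$ with $\Lambda_G$ observable. For $\theta\in\Theta$, the $\theta$-periodic solutions in $\Lambda_G$ form a compact set in the uniform norm. By Lemma 1(ii) they make up finitely many orbits.

Take a representative $x$ of one of them and put $y(t)=t\dot x(t)$. Writing $D_aG$ for the derivative in the $a$-th lag block,
$$L_xy(t)=\dot x(t)+\sum_a\tau_aD_aG(Zx(t))\,\dot x(t-\tau_a),$$
which is a continuous function on the orbit. Lemma 1(iii) gives $\Gamma_xL_xy\in y+\mathbb R\dot x$, and this function is not $\theta$-periodic. By Lemma 3, the directions $b$ for which $\Gamma_x(b(Zx))$ is $\theta$-periodic form a proper subspace. Choose $b$ outside these finitely many subspaces.

Suppose $\Lambda_{G+\alpha_nb}$ contains a $\theta$-periodic solution for nonzero $\alpha_n\to0$. Along a subsequence and after shifting, these solutions converge uniformly to a representative $x$. By Lemma 1(ii), $x^{G+\alpha_nb}$ is $\theta$-periodic for large $n$. So is the derivative $\Gamma_x(b(Zx))$, a contradiction. ∎

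**Lemma 5 (Breaking a spurious fit).** Let $G$ be regular and real analytic, and let $S\not\supset S_j$. Suppose $x\ne x'$ in $\Lambda_G$ satisfy $Z_Sx(0)=Z_Sx'(0)$. Then there are $H$ arbitrarily close to $G$ and $w,w'\in\Lambda_H$ with
$$Z_Sw(0)=Z_Sw'(0),\qquad \dot w_j(0)\ne\dot w'_j(0).$$
The solutions $w,w'$ are obtained from $x,x'$ by continuations and arbitrarily small time shifts.

*Proof. Step 1: Independent differences.* Consider the points $p_a=\sigma_{-\tau_a}x$ and $p'_a=\sigma_{-\tau_a}x'$ of $\mathbb T$, and the graph with edges $p_a\to p'_a$. It has no loops. By regularity the $p_a$ are distinct, and so are the $p_a'$. Each vertex thus has at most one incoming and one outgoing edge, and any cycle is directed.

In a cycle of length $k\le q+1$, we have $p'_a=p_{a'}$ for some $a\ne a'$. Every edge is then the shift by $\tau_a-\tau_{a'}$, so $k|\tau_a-\tau_{a'}|$ is a period of $x$. This is excluded, so the graph is a forest. Consequently the differences $y(p_a)-y(p'_a)$, $0\le a\le q$, take arbitrary values as $y$ ranges over smooth compactly supported functions $\mathbb T\to\mathbb R^D$.

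*Step 2: Moving all lagged differences.* For $H=G+\alpha\cdot b$, define
$$\Delta(\alpha,s,s')=Zx^H(s)-Z(x')^H(s')\in\mathbb R^I .$$
Take $y$ as in Step 1. Applying the linearized operator along each orbit gives a bounded continuous function $h$ on $\mathbb T$. Approximate it by Lemma 3. By Lemma 1(iii), the derivatives of the two continuations then approximate $y(\sigma_\cdot x)+c\dot x$ and $y(\sigma_\cdot x')+c'\dot x'$ for some constants $c,c'$. The variables $s,s'$ cancel the terms in $c,c'$.

The derivatives of $\Delta$ therefore span a dense subspace of $\mathbb R^I$, hence all of it. For a suitable finite family $b$, the map $\Delta$ is a submersion at $0$.

Pick $e\in S_j\setminus S$. There are arbitrarily small parameters with $\Delta_S=0$ and $\Delta_e\ne0$. The new drift is still analytic and regular. Replacing $G,x,x'$ by the new drift and pair, we may assume
$$Z_{S_j}x(0)\ne Z_{S_j}x'(0).$$

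*Step 3: Moving the velocity.* Construct the submersion $\Delta$ for this pair. The components $x_j,x'_j$ are analytic and nonconstant, so the curves $Z_{S_j}x$ and $Z_{S_j}x'$ spend zero time at any one point. Approximating a narrow bump, we find for each $\eta>0$ a polynomial $\beta$ with
$$\beta(Z_{S_j}x(0))-\beta(Z_{S_j}x'(0))=1,\qquad\|\beta(Z_{S_j}x)\|_*+\|\beta(Z_{S_j}x')\|_*<\eta .$$
Add $\beta$, acting on the $j$-th equation, as one more direction, and put
$$\Phi=H_j\big(Zx^H(s)\big)-H_j\big(Z(x')^H(s')\big).$$
By Lemma 1(iii), the derivative of $(\Delta,\Phi)$ in the new direction is $(0,1)+O(\eta)$. The other derivatives do not depend on $\eta$. For small $\eta$, the map $(\Delta,\Phi)$ is thus a submersion. Arbitrarily small parameters keep $\Delta$ unchanged and make $\Phi\ne0$. ∎

### A.5 Identifiability of the drivers

*Proof of Theorem 1.* If $S\supset S_j$, the true link fits. If $S$ embeds the compact set $\Lambda$, then $\dot x_j(0)$ is a continuous function of $Z_Sx(0)$, which extends to $\mathbb R^S$ by Tietze's theorem. This proves the converse in (a) and one implication in (b).

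For (a), fix $j$ and $S\not\supset S_j$. Let $E_n$ be the set of $G\in\mathcal U$ with both of the following properties:

1. For all $x,x'\in\Lambda_G$, we have $|\dot x_j(0)-\dot x'_j(0)|\le n\,\omega\big(|Z_Sx(0)-Z_Sx'(0)|\big)$.
2. Some $x,x'\in\Lambda_G$ satisfy $Z_Sx(0)=Z_Sx'(0)$ and $\max_{|t|\le n}|x(t)-x'(t)|\ge1/n$.

The first property is closed by Lemma 1(ii), and the second by Lemma 1(i). Every drift violating (a) for this $j$, $S$ and $N$ lies in some $E_n$.

If $E_n$ had nonempty interior, that interior would contain a regular polynomial drift, by Lemma 4. Applying Lemma 5 to its pair from property 2 would give a drift in $E_n$ violating property 1. Each $E_n$ is therefore nowhere dense, which proves (a).

For (b), let $G$ be regular, and suppose $S$ fits $j$ throughout an open neighbourhood of $G$ consisting of regular drifts. All these drifts are analytic. If $S$ failed to embed for one of them, Lemma 5 would give a drift in the neighbourhood for which $S$ does not fit. ∎

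*Proof of Corollary 1.* The link $f_j$ is locally Lipschitz, so it lies in $\mathcal F_\omega$. If $k_j<m(\Lambda)$, a set $S\ne S_j$ with $|S|\le k_j$ neither contains $S_j$ nor embeds $\Lambda$, so it does not fit. This gives (i). Part (ii) is the converse in Theorem 1(a). For (iii), every non-embedding set that fits contains $S_j$, and $S_j$ is itself such a set. ∎

### A.6 Identifiability with the penalized objective

In the sections of Lemma 1, consider the solutions whose sequence $v_k$ stays in the balls for all $k\le0$, together with their small time shifts. They form the local weak unstable manifold, or *plaque*, of $x$. We use the following standard consequences of that construction, namely the unstable manifold theorem and structural stability (Katok and Hasselblatt, 1995; Lani-Wayda, 1995).

- Plaques are $(u+1)$-dimensional discs on which $w\mapsto Zw(0)$ is $C^1$. They vary continuously in the $C^1$ sense with $x$ and the drift.
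- Continuation takes nearby points of one plaque to points of one plaque.
- Under Assumption 3 and for small $\mathcal U$, each $\Lambda_G$ contains its plaques and has dense periodic orbits.

Points of one plaque are backward asymptotic up to a time shift, so a plaque meets at most one periodic orbit. Since $u\ge1$, every point of $\Lambda_G$ is therefore a limit of points on other plaques.

*Proof of Theorem 2.* Fix $j$ and $S\not\supset S_j$ with $|S|\le u+1$. Write $\pi(x)=Z_Sx(0)$ and $F(x)=\dot x_j(0)$. The infimum defining $s_j(S)$ is attained by a conditional expectation. If it is zero, then $F=g\circ\pi$ holds $\mu$-almost surely for some Borel $g$. By Assumption 3,
$$F=g\circ\pi\ \text{ Lebesgue-almost everywhere on each plaque of a dense family.} \tag{8}$$
We show that every nonempty open $\mathcal V\subset\mathcal U$ contains a nonempty open set of drifts for which (8) is impossible.

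Let $r$ be the largest rank of $\pi$ along a plaque, over all points and all drifts in $\mathcal V$. It is attained on an open set of drifts. Hence it is attained for a regular polynomial $G$, at some $x\in\Lambda_G$.

*Case 1: $r=u+1$.* Then $|S|=u+1$, and $\pi$ is a local diffeomorphism on all plaques near $x$. The image of each sufficiently close plaque contains $\pi(x)$. A different plaque thus contains $x'\ne x$ with $\pi(x')=\pi(x)$.

Lemma 5 gives a nearby drift and points $w,w'$ with $\pi(w)=\pi(w')$ and $F(w)\ne F(w')$. At both points $\pi$ is still a local diffeomorphism along the plaque, so this configuration persists under small changes of the drift. Apply (8) to one plaque near $w$ and one near $w'$. It forces $g$ to take values in two disjoint intervals almost everywhere on the same ball, which is impossible.

*Case 2: $r<u+1$.* Choose $r$ components of $\pi$ with independent differentials at $x$. Complete them to coordinates on a small box in the plaque. For nearby drifts and plaques, the level sets of these $r$ components through points near $x$ are graphs over the remaining coordinates, and so are connected. By maximality of $r$, the whole map $\pi$ is constant on them.

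Take $x'\ne x$ close to $x$ on its level set. Lemma 5 gives a nearby drift and two points on one such level set with different values of $F$. Somewhere on that level set, $(\pi,F)$ has rank $r+1$ along the plaque while $\pi$ has rank $r$. This persists at nearby points and for nearby drifts in $\mathcal V$. Near such a point, a plaque is foliated by curves on which $\pi$ is constant and $F$ is strictly monotone. By Fubini's theorem, this contradicts (8).

This proves the first assertion. For the second, the true pair has objective $\lambda k_j$. A set with $|S|>k_j$ costs at least $\lambda(k_j+1)$. Any other $S\ne S_j$ costs at least $s^2>\lambda k_j$. ∎

### A.7 Failure above the attractor dimension

*Proof of Theorem 3. Step 1: Choice of norm.* Differentiating (1) shows that derivatives of each order are uniformly bounded on $\Lambda$. By interpolation on $[-\tau,0]$, differences of segments satisfy
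$$\|\chi\|_{C^n}\le C_{n,\varepsilon}\|\chi\|_\infty^{1-\varepsilon}\qquad\text{for all } n\ge1,\ 0<\varepsilon<1 .$$
The same holds for differences of such differences. The sets considered below thus have the same Hausdorff dimension in every $C^n$ norm.

*Step 2: One lag removes one dimension.* Let $B$ be a set of nonzero functions of the form $(x_j-x'_j)|_{[-\tau,0]}$ with $x,x'\in\Lambda$. Put $B_\theta=\{\chi\in B:\chi(-\theta)=0\}$. We claim that for almost every $\theta\in(0,\tau)$,
$$\dim_HB_\theta\le\dim_HB-1, \tag{9}$$
where a negative bound means that $B_\theta$ is empty.

Each $\chi\in B$ is analytic, so each of its zeros has a finite order $n$ and is a simple zero of $\chi^{(n-1)}$. Such a simple zero is locally a Lipschitz function of $\chi$ in the $C^n$ norm. By separability, there are countably many Lipschitz functions $\zeta_i$, defined on subsets of $B$, with $B_\theta\subset\bigcup_i\zeta_i^{-1}(\theta)$ for all $\theta$.

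Eilenberg's inequality (Federer, 1969, 2.10.25) implies that, for $s\ge1$, almost every level set of a real Lipschitz function on an $\mathcal H^s$-null set is $\mathcal H^{s-1}$-null. Let $s$ decrease to $\dim_HB$, or take $s=1$ if $\dim_HB<1$. This proves (9).

*Step 3: Iteration.* Let $A$ be the set of $j$-th components of the segments in the full-measure set. Fix $\varphi\in A$ and apply (9) $m$ times, starting from $B=(A-\varphi)\setminus\{0\}$. If $m>d$, then for almost every $\theta$ no other element of $A$ agrees with $\varphi$ at $-\theta_1,\dots,-\theta_m$.

The exceptional pairs $(\varphi,\theta)$ form a projection of a Borel set, so they are measurable and Fubini's theorem applies. For almost every $\theta$, evaluation at these lags is thus injective on a Borel set of components of full measure. Since $\dot x_j(0)$ is a Borel function of the component, (i) follows.

For (ii), start from the set of all nonzero differences of $j$-th components. Its Hausdorff dimension is at most twice the upper box dimension of $\Lambda$. For almost every $\theta$, agreement at the $m$ lags then forces $x_j=x_j'$ on $[-\tau,0]$, and hence on $\mathbb R$ by analyticity. So $\dot x_j(0)$ is a function of these inputs, and it is continuous by compactness. If $\Lambda$ is observable, agreement forces $x=x'$. ∎

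### A.8 Finite-sample identifiability

*Proof of Corollary 2.* Let $S\ne S_j$ and $|S|\le k_j$. A continuous link with zero risk under $P$ would fit on the support $\Lambda$. By Corollary 1(i), each link on $S$ in $\mathcal H_K$ therefore has positive risk. The class is compact by the Arzelà–Ascoli theorem, so these risks have a positive minimum $s^2$.

Under $P$, every pair with $S\ne S_j$ then exceeds the objective of the true pair by at least $\min\{\lambda,\ s^2-\lambda k_j\}>0$. The loss functions are uniformly bounded and equicontinuous on the ball. Their integrals thus converge uniformly over $\mathcal H_K$ as $Q\to P$ weakly, and the gap stays positive for $Q$ near $P$. ∎
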